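# WEIGHTED LINEAR MATROID PARITY WITHOUT A REPRESENTATION

Claude

*Autonomous unpublished manuscript*

The augmenting path algorithm for linear matroid parity and its weighted successor both compute with a representing matrix. The vectors they create, called transforms, carry information that the matroid does not determine. This paper shows that the matrix can be dispensed with, even when there are weights. If a matroid is representable over some field and is given only by an independence oracle, then a matching of maximum weight can be found deterministically in polynomial time. The algorithm is not told the field, and the number of oracle calls is polynomial in the number of elements alone.

## 1. Introduction

Let **M** be a matroid of rank $n$ whose $m$ elements are partitioned into *pairs*. A *matching* is an independent union of pairs. Given a weight for each pair, the *weighted parity problem* asks for a matching of maximum total weight. The matroid is *linear* if it is representable over some commutative field.

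For arbitrary matroids the problem needs exponentially many calls to an independence oracle, even with unit weights [11, 12]. Hajiaghayi and Mittal [8] recently gave an approximation scheme for the weighted problem in that model. When a representing matrix is supplied, exact algorithms exist. Lovász [12] solved the cardinality problem, and Gabow and Stallmann [6] gave an augmenting path algorithm, since accelerated by Hamada and Iwata [9]. The weighted generalization anticipated in [6] was obtained by Iwata and Kobayashi [10] and independently by Pap [16].

These exact algorithms use more than the matroid. Take seven points of the real plane with no three collinear: a singleton $s$ and pairs $a\bar a$, $b\bar b$, $c\bar c$, with base $\{s,b,\bar b\}$. In the notation of [6], the transforms $T(a,\bar a,s)$ and $T(c,\bar c,s)$ are the points where the lines $a\bar a$ and $c\bar c$ meet the line $b\bar b$. The second generation transform $T(b,\bar b,T(a,\bar a,s))$ is adjacent to $T(c,\bar c,s)$ exactly when the three lines are not concurrent. The matroid is $U_{3,7}$ either way, so no oracle can tell whether a blossom step is due. This raises a question. Is weighted linear parity tractable because a representation *exists*, or only when one is *known*?

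This paper shows that existence is enough. It gives a deterministic polynomial algorithm for the weighted parity problem on linear matroids that uses only an independence oracle (Theorem 5.1). The degree of the polynomial is large, and no attempt is made to reduce it. The result applies to matroids whose usual representations have generic entries, such as the rigidity matroid of the plane, for which Makai [14] gave a min-max formula in the unweighted case. For gammoids the weighted problem was already solved in [17].

The algorithm accepts blossoms on trust and divides one when a failed search proves it too large. Several ingredients come from earlier work. Refining a partition of the pairs is the approach of Orlin and Vande Vate [15]. Measuring deficiency by the distance to a direct sum of odd pieces follows Geelen, Iwata and Murota [7]. The dual changes are modelled on those of Edmonds [3] and of [10]. Keeping a dual that is optimal for all near-perfect solutions at once is suggested by Cygan, Gabow and Sankowski [2].

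Section 2 solves the unweighted problem that arises inside one blossom. Section 3 states the algorithm, Section 4 proves it correct, and Section 5 bounds its time. The rest of this section fixes notation.

We write $A+e$ and $A-e$ for adding and removing an element. A *quadratic space* $H$ has a nondegenerate quadratic form $Q$, with polar form $\langle\,,\rangle$, that vanishes on some subspace of half the dimension. Such subspaces are *Lagrangians*. Their distance is $d(Y,Z)=\dim Y-\dim(Y\cap Z)$. They fall into two *families*, and the distance is even exactly within a family [1].

Lagrangians at distance one are *neighbors*. The neighbors of $Y$ are the spaces $Y^u=(Y\cap u^\perp)+\langle u\rangle$ with $u\notin Y$ and $Q(u)=0$; passing to $Y^u$ is a *flip*. If $L,N$ are neighbors and $P$ is a Lagrangian, then one of $L\cap P$, $N\cap P$ is a hyperplane of the other. In particular, if $Y\cap Z=\langle y\rangle\ne0$, a neighbor of $Y$ meets $Z$ trivially exactly when it does not contain $y$.

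Call $Y$ a *base* of $Z$ if $Y\cap Z=0$. The *expansion* $\operatorname{ex}x$ is then the projection of $x$ to $Y$ along $Z$. Since $x-\operatorname{ex}x\in Z$,

$$\langle x,y\rangle=\langle x,\operatorname{ex}y\rangle+\langle \operatorname{ex}x,y\rangle,\qquad Q(x)=\langle x,\operatorname{ex}x\rangle. \tag{1}$$

For a subspace $C$ of a base, the *minor* $Z/C$ is the image of $Z\cap C^\perp$ in $C^\perp/C$. Its bases correspond to the bases of $Z$ that contain $C$.

Suppose a base $Y=Y_1\oplus Y_2$ respects an orthogonal sum $H_1\oplus H_2$. Then $Z/Y_2$ is the *minor at $Y$ on $H_1$*, and its expansions are the $H_1$-parts of those of $Z$. Also $Y^u\cap Z=\langle u-\operatorname{ex}u\rangle$. Hence two flips $u\in H_1$, $u'\in H_2$ together give a base exactly when $\langle\operatorname{ex}u,u'\rangle\neq0$.

## 2. Holes and blossoms

In the weighted algorithm an oracle can examine only a few of the states of a subblossom. This section solves a parity problem under that restriction. The field is assumed infinite.

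**Definition 2.1.** An *atom* $c$ consists of a quadratic space $H_c$, a Lagrangian $O_c$, and a nonempty list $G_c$ of neighbors of $O_c$, called *fillings*. No nonzero vector of $O_c$ may lie in every filling. For a set $S$ of atoms, $H_S$ and $O_S$ denote the orthogonal sums.

A *state* is a sum $Y=\bigoplus Y_c$ of Lagrangians $Y_c\subseteq H_c$. Atom $c$ is a *hole* if $Y_c=O_c$, and is *filled* if $Y_c$ is any neighbor of $O_c$. The state is *listed* if every $Y_c$ is $O_c$ or belongs to $G_c$. It is *odd on $S$* if $Y_c$ is in the family of $O_c$ for an odd number of $c\in S$. A Lagrangian $N\subseteq H_S$ is *odd* if $\dim(Y_S\cap N)$ is even exactly when $Y$ is odd on $S$.

The procedures of this section see no vectors. A Lagrangian $Z$ is given by a test that tells whether a listed state is a base. Minors at listed bases inherit such a test. "Polynomial" refers to $\dim Z$ and the total length of the lists.

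**Definition 2.2.** A *blossom* $(S,N)$ is a set of atoms with an odd Lagrangian $N\subseteq H_S$. A *frame* $J$ is a disjoint collection of blossoms and of single atoms, the latter called *inner*. Let $P_J$ be the sum of the spaces $N$ of its blossoms and the spaces $O_c$ of its inner atoms. If $J$ has $q$ blossoms, its *deficiency* in $Z$ is

$$\operatorname{df}_Z(J)=\nu_J-\dim P_J/(P_J\cap Z),\qquad\text{where } \nu_J=q+\sum_{c\text{ inner}}(\dim O_c-1).$$

Consider a state in which each inner atom is a hole or is filled. Its *count* on $J$ is the number of blossoms on which it is odd, less the number of inner holes.

Let $Z^J$ be the projection of $Z\cap P_J^\perp$ to the atoms outside $J$. It is a Lagrangian contained in $Z+P_J$. So if $Z^J$ is odd, adjoining it to $J$ as a blossom raises the deficiency by one.

**Lemma 2.1.** *Let $P=P_J$, and let the state $Y$ be a base of $Z$.*

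(i) *The count of $Y$, when defined, is at least $\operatorname{df}_Z(J)$. Equality holds if and only if $\operatorname{ex}P\subseteq P$ and $\dim(Y_S\cap N)\le1$ for each blossom. We then say that $Y$ **fits** $J$.*

(ii) *A state $Y'$ of count $\operatorname{df}_Z(J)$ is a base if and only if $Y'\cap P\cap Z=0$ and its part outside $J$ is a base of $Z^J$. If $Y$ fits $J$, the minor at $Y$ outside $J$ is $Z^J$. The minor at such a $Y$ on a blossom $(S,N)$ is $N$ if $Y$ is odd on $S$, and a neighbor of $N$ otherwise.*

(iii) *If $Y$ has count $0$ on $J'\subseteq J$, then $J-J'$ has deficiency at least $\operatorname{df}_Z(J)$ in the minor at $Y$ outside $J'$.*

(iv) *Deficiency does not decrease when a blossom $(S,N)$ is replaced by a frame that covers $S$ and has deficiency $1$ in $N$.*

**Proof.** The space $\operatorname{ex}P$ has dimension $\dim P/(P\cap Z)$ and contains $Y\cap P$. The dimension of $Y\cap P$ is at least $\nu_J$ less the count. This gives (i).

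For (ii), suppose $Y'\cap P\cap Z=0$, as holds for any base. By dimension, $P=(Y'\cap P)\oplus(Z\cap P)$. A vector of $Z$ whose part on $J$ lies in $Y'$ is orthogonal to both summands, so that part lies in $P$. Conversely, a vector of $Z\cap P^\perp$ can be changed by an element of $Z\cap P$ so that its part on $J$ lies in $Y'$. Thus these vectors project bijectively onto $Z^J$, which proves the first two claims. For the last, the map $x\mapsto x-(\operatorname{ex}x)_S$ sends $N$ into the intersection of $N$ with the minor, and its kernel is $Y_S\cap N$.

For (iii), discarding the components on $J'$ lowers the dimension of $\operatorname{ex}P$ by at least $\dim(Y\cap P_{J'})\ge\nu_{J'}$.

For (iv), let $J^+$ be the inserted frame. The replacement adds $\nu_{J^+}-1$ to $\nu_J$. It adds at most $\dim P_{J^+}/(P_{J^+}\cap N)=\nu_{J^+}-1$ to $\dim P/(P\cap Z)$. ∎

Call a Lagrangian, or a blossom, *open* if each of its atoms is a hole in some listed base.

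**Lemma 2.2.** *Let $N$ be a Lagrangian on $q$ atoms, with a given listed base.*

(i) *The atoms that are holes in no listed base form a frame of inner atoms of deficiency $0$.*

(ii) *If $N$ is open, one can compute in polynomial time a list of at most $q-1+\sum|G_c|$ listed states that includes a base of every neighbor of $N$. Each meets $N$ in a line, and these lines span $N$.*

**Proof.** Let $O=\bigoplus O_c$ and $k=\dim(N\cap O)$. Turn two filled atoms into holes whenever this leaves a base. By (1), the final base $Y$ fits the frame in which all atoms are inner, so it has $k$ filled atoms. By Lemma 2.1(ii), a listed state with $k$ filled atoms is a base exactly when it meets $N\cap O$ trivially.

Call the holes $a$ of $Y$ *reached*, and store $Y(a)=Y$ for them. For each reached $a$, try every way to fill $a$ in $Y(a)$ and make a hole of an unreached atom $c$. If a base results, $c$ is reached and that base is $Y(c)$. Let $T$ be the set never reached.

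For $c\in T$, making $c$ a hole in $Y$ gives a state that meets $N\cap O$ in a line $\langle x^c\rangle$. These vectors are independent, since $c$ is the only atom where $x^c$ leaves $Y$. Suppose $x^c$ is nonzero on some reached atom, and let $a$ be the first one reached. Then $x^c$ also lies in $Y(a)$ with $c$ made a hole. Filling $a$ so as to exclude $x^c_a$ would reach $c$. So all $x^c$ lie in $O_T$, and $T$ has deficiency at least $0$. Lemma 2.1(i) now gives (i).

Let $T=\emptyset$, and let $L$ be a neighbor of $N$. If $L\cap O$ is a hyperplane of $N\cap O$, one of the $k$ fillings of $Y$ is not needed to exclude it. Replacing that filling by a hole gives a base of $L$. Otherwise $Y\cap L\cap O$ is a line $\langle x\rangle$. Take the first reached $a$ with $x_a\neq0$, and fill $a$ in $Y(a)$ so as to exclude $x_a$. This gives a base of $L$.

So list $Y$ with any one further hole, and each $Y(a)$ with any filling of $a$. These states are neighbors of bases, so they meet $N$ in lines. Every hyperplane of $N$ lies in a neighbor $L$, and so misses one of the lines. ∎

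The next lemma is the search. Each blossom in it comes with a test and a listed base, and hence with the list of Lemma 2.2.

**Lemma 2.3.** *Let $Y$ be a listed base of $Z$, let $J$ be a frame whose blossoms are open, and let $Z_0$ be the minor at $Y$ on the atoms of $J$. Suppose $Y$ has one odd blossom and no inner hole, and fits $J$ in $Z_0$. Let some flips $u$ on single atoms outside $J$, with $Y^u$ listed, be designated **ports**. In polynomial time one finds one of the following.*

(A) *A listed base with no odd blossom and no inner hole that agrees outside $J$ with $Y^u$ for some port $u$. It fits $J$ in its minor on the atoms of $J$.*

(B) *A frame $J'\subseteq J$, containing the odd blossom, such that for $x\in P_{J'}$ the vector $\operatorname{ex}x$ is orthogonal to all ports and its part on $J$ lies in $P_{J'}$.*

*In case* (B), *each inner atom of $J-J'$ is a hole of some listed base that agrees with $Y$ on $J'$. Moreover no base of count $0$ on $J'$ agrees outside $J$ with $Y$, or with $Y^u$ for a port $u$.*

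**Proof.** Write $P=P_J$. With each *reached* blossom $a$ we store a listed base $Y(a)$ that agrees with $Y$ outside $J$, has $a$ as its only odd blossom, and has no inner hole. The first is $Y$. A *target* is an unreached blossom or a port. Each $Y(a)$ is scanned for each target $s$, as follows.

If $s$ is a blossom, give it a listed base of its own Lagrangian; if $s$ is a port, flip it. Call the resulting state $V$. An *addition* either makes a hole of an inner atom not yet found in this scan, or gives $a$ a state from its list. Try every addition on $V$. When making a hole of $c$ gives a base, $c$ is *found*. Record that base, and try every addition on each state obtained from it by filling $c$ from $G_c$. When an addition at $a$ gives a base, either the blossom $s$ is reached or (A) holds.

Suppose the search ends without (A). Let $I$ be the set of reached blossoms, and consider only the remaining targets. Put $X_s=P\cap Z_0$ for a blossom, and $X_s=\{x\in P\cap Z_0:\langle\operatorname{ex}x,s\rangle=0\}$ for a port. Each scan has the following property.

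(∗) *If $x$ lies in the Lagrangian $N_a$ of $a$, or in $O_c$ for an inner atom $c$ not found, then $x\in X_s+y$ for some $y\in V\cap P$ that vanishes on all found atoms.*

First let $s$ be a port with $X_s=P\cap Z_0$. By dimension, each state tried contains a nonzero $x\in X_s$, and hence contains $x-\operatorname{ex}x\in Z$. So nothing is found, and (∗) holds because $Y(a)$ fits $J$.

For any other port, flipping it replaces $Z_0$ by a neighbor that meets $P$ in $X_s$. The deficiency becomes $0$, which proves the last statement of (A). So in all remaining cases Lemma 2.1(ii) applies: a state tried is a base exactly when its intersection with $P$ is a complement of $X_s$ in $P$.

An addition enlarges that intersection by one vector $x$, and it suffices to prove (∗) for these vectors. Since the addition fails on $V$, we have $x\in X_s+y$ with $y\in V\cap P$. Suppose $c$ is the first found atom with $y_c\ne0$. The base recorded for $c$ contains $y$. Filling $c$ so as to exclude $y_c$, and then adding $x$, gives a complement of $X_s$. The scan would have accepted this state. This proves (∗).

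Let $X$ be the intersection of $P\cap Z_0$ with all the $X_s$. Let $A(a)$ be the set of inner atoms not found from $Y(a)$ for any remaining target. The vector $y$ in (∗) is the expansion of $x$ at $Y(a)$ in $Z_0$, so it does not depend on $s$. Hence

$$N_a+O_{A(a)}\subseteq K(a):=X\oplus\bigl(Y(a)\cap P_{I\cup A(a)}\bigr).$$

Conversely, any set $A$ of inner atoms with $O_A\subseteq X+(Y(a)\cap P_{I\cup A})$ is contained in $A(a)$. Otherwise the base recorded for the first atom of $A$ found in some scan would meet $X$.

Let $a'$ be reached from $a$. Then $Y(a')\cap P_{I\cup A(a)}$ lies in $K(a)$, and by dimension it is a complement of $X$ there. So $A(a)\subseteq A(a')$ and $K(a)\subseteq K(a')$. Now $Y(a)\cap P_{I\cup A(a')}$ lies in $K(a')$, and the same argument gives $A(a')\subseteq A(a)$. Thus $A(a)$ and $K(a)$ do not depend on $a$. For $J'=I\cup A(a)$ we get $P_{J'}\subseteq K(a)$, which is (B).

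The scans of $Y$ supply the required bases with inner holes. Finally, $J'$ has deficiency $1$ in $Z_0$. A state of count $0$ on $J'$ therefore contains a nonzero $x\in P_{J'}\cap Z_0$. If it agrees outside $J$ with $Y$ or $Y^u$, it also contains $x-\operatorname{ex}x$, so it is not a base. ∎

**Theorem 2.1.** *Given a listed base of $Z$ with exactly two holes $a,b$, one finds in polynomial time either a listed base without holes, or a frame of deficiency $1$ that avoids $b$. In the latter case each blossom is odd in some listed base with exactly two holes, one of them $b$.*

**Proof.** The state of an atom in the given base is its *home*. The procedure grows a set $S$ of atoms avoiding $b$, initially $\{a\}$. Each stage adds some inner atoms and then one *outer* atom; $a$ is outer. It maintains three conditions.

1. Each $c\in S$ has a base $X^c$ in which $b$ is a hole and all atoms other than $b,c$ are filled. The atoms outside $S$, and the outer atoms added after $c$, are at home in it. For outer $c$ this base is listed, has $c$ as a hole, and is stored. For other $c$ it merely exists.
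2. Each outer $v$ has an open blossom $(S_v,N_v)$ whose last added atom is $v$. Here $N_v$ is the minor at $X^v$ on $S_v$. A frame $J_v$ covers $S_v-v$, and a frame $J_0$ covers $S$. The blossoms of these frames are the $(S_v,N_v)$, each occurring once.
3. The minor on $S$ with all other atoms at home is open, and $J_0$ has deficiency at least $1$ in it. Each nonempty $J_v$ has deficiency at least $1$ in $N_v/\mathrm{home}(v)$.

Applying Lemma 2.1(ii) downward from $J_0$ shows that the minor at $X^c$ on $S_v$ is $N_v$ whenever $c\in S_v$.

*Solving a blossom.* The routine Solve$(v,L)$ receives a neighbor $L$ of $N_v$. It returns a listed base of $L$ without holes, or else it shrinks $S_v$. If $S_v=\{v\}$, some filling works. Otherwise it first tries all answers previously returned for this same blossom.

If none works, adjoin a two-dimensional atom $f$ with $O_f=\langle o\rangle$ and the single filling $\langle g\rangle$. Choose $x\in N_v-L$ and $y\in L-N_v$ with $\langle x,y\rangle=-\langle o,g\rangle$. Put

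$$\hat Z=(N_v\cap L)+\langle x+o,\ y+g\rangle .$$

Then $\hat Z/\langle o\rangle=N_v$ and $\hat Z/\langle g\rangle=L$, so we have a test for $\hat Z$. Up to two searches are made from the base given by $X^v$, whose holes are $v$ and $f$.

In the first search, take the minor by $O_v\cap\mathrm{home}(v)$, so that home is the only filling of $v$. Use the frame consisting of $J_v$ and the blossom $(\{v\},\mathrm{home}(v))$, with port $g$. The base fits by condition 3. If (B) results, then $J'$ is the whole frame, since an atom $c$ outside $J'$ would give a base $X^c$ of count $0$. Thus $\operatorname{ex}P_{J_v}$ is orthogonal to $g$. By (1), the part of $\operatorname{ex}g$ on $J_v$ lies in $P_{J_v}$, and its part on $f$ is zero.

This is the hypothesis for the second search. Its frame consists of $J_v$ and the blossom $(\{f\},\langle g\rangle)$, and its ports are all the fillings of $v$.

If either search gives (A), we have a base of $L$ whose holes all lie within blossoms of $J_v$. By Lemma 2.1(ii), the minor on each of these blossoms is a neighbor of its Lagrangian. Call Solve on them in turn and substitute the answers; the base continues to fit. Store and return the result.

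Otherwise the second search gives (B). Let $J''$ be its frame with $f$ removed. This frame is nonempty, since otherwise $\operatorname{ex}g=0$, whereas $g\notin\hat Z$. The base $X^v$ fits $J''$ in $N_v$ with count $0$. Now *split* the blossom. Delete the atoms of $J''$ from $S_v$, replace $N_v$ by $N_v^{J''}$, and move $J''$ from $J_v$ to the frame that contains the blossom of $v$.

Condition 3 survives for that frame by Lemma 2.1(iv). It survives for $J_v$ by Lemma 2.1(ii) and (iii), applied to $X^c$ for any atom $c$ left in $J_v$. The new blossom is open:

- The atom $v$ is a hole of $X^v$.
- The remaining inner atoms of $J_v$ are handled by Lemma 2.3.
- For a remaining blossom $S_{v'}$ of $J_v$, any listed base of $N_{v'}$ can be substituted into $X^{v'}$.

A split abandons all current calls and restarts the stage.

*A stage.* Let $Y$ be a stored base $X^{v'}$, and let $U$ be the set of atoms outside $S+b$. Take as ports the fillings of $b$ and, for each $c\in U$, a flip $u_c\in O_c$ that makes $c$ a hole. Search with $J_0$. Whenever a search of the stage gives (B), the bases $X^c$ show that $J'\supseteq J_0$.

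Suppose this search gives (B). Let $U_0$ be the set of $c\in U$ for which $u_c$, together with some port on another atom, turns $Y$ into a base. For each $c\in U_0$, search with $J_0$ enlarged by the inner atoms $A=(U-U_0)+c$, using the ports outside $A$. The base $Y$ fits this frame in its minor. Indeed $\operatorname{ex}P_{J_0}$ is orthogonal to all ports, no two atoms of $A$ can be made holes together, and (1) gives the remaining orthogonalities. The same holds for subsets of $A$.

Suppose all these searches give (B), with frames $J_0\cup A_c$. Then $c\notin A_c$, because $\operatorname{ex}u_c$ is not orthogonal to some port on $U_0-c+b$. Put $A^*=\bigcap A_c$, or $A^*=U$ if $U_0$ is empty. Expansions of vectors of $P_{J_0\cup A^*}$ vanish on $b$ and on $U-A^*$. So $Y$ fits $J_0\cup A^*$ in $Z$, and we return this frame.

Otherwise some search gives (A), with a port $u$ and a possibly empty set $A$. Delete atoms from $A$ as long as the search for $u$ still succeeds. The last statement of Lemma 2.3 then gives the following.

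(∗∗) *No base agrees with $Y^u$ outside $S\cup A$, has all of $S\cup A$ filled, and has an atom of $A$ at home.*

Apply Solve to the blossoms of $J_0$ in the base found. If $u$ fills $b$, we are finished. Otherwise $u=u_v$, and the result is the new $X^v$. Set $J_v=J_0\cup A$, add $A+v$ to $S$, and let $J_0$ be the single blossom $S_v=S$.

This blossom is open. The set $T$ of its atoms that are never holes lies in $A$, and has deficiency $0$ by Lemma 2.2. By Lemma 2.1(ii), replacing $X^v$ by $Y$ on $T$ gives a base. So $T=\emptyset$ by (∗∗).

It remains to produce $X^c$ for $c\in A$. Let $\Gamma$ have generic neighbors of the holes on $S-c-v$, and be at home elsewhere. The neighbors of a Lagrangian form a projective space, so we can impose two nonempty Zariski open conditions at once:

- $\dim(\Gamma\cap Z)\le1$. This holds for $Y$ with its hole $v'$ filled.
- Giving $c$ and $v$ their states in $X^v$ makes $\Gamma$ a base. This holds for the fillings of $X^v$.

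By parity, $\Gamma\cap Z$ is a line $\langle y\rangle$. By (∗∗), making $v$ a hole does not give a base, so $y_v\in O_v$. The second condition now forces $y_c\ne0$. A flip on $c$ that excludes $y_c$ gives $X^c$.

*Time.* With $q$ atoms there are at most $q$ stages and $q^2$ splits, and so $O(q^2)$ different blossoms. Let $Y_1,Y_2,\ldots$ be the answers stored for one blossom $(S_v,N_v)$, computed for $L_1,L_2,\ldots$. Write $Y_i\cap N_v=\langle y_i\rangle$. Then $y_j\notin L_j$, while $y_i\in L_j$ for $i<j$ because the earlier answers failed. So the $y_i$ are independent, and at most $\dim Z$ answers are stored. Each call that searches either stores an answer or is one of at most $q$ calls abandoned by a split. The total time is polynomial. ∎

**Corollary 2.1.** *Given a listed base of $N$ with one hole, and a nonempty set $T$ of atoms, one finds in polynomial time either a listed base whose only hole is in $T$, or a frame of deficiency $1$ whose blossoms avoid $T$.*

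**Proof.** For each $c\in T$, add to $H_c$ a hyperbolic plane with basis $z_c,z_c^*$. Add $z_c$ to $O_c$ and to each filling, and list one more filling, the old $O_c$ plus $z_c^*$. Create an atom $b$ from hyperbolic planes $y_c,y_c^*$, one for each $c\in T$. Its hole is spanned by the $y_c$, and each filling replaces one $y_c$ by $y_c^*$. Let $Z$ be spanned by $N$ and all vectors $z_c^*+y_c$ and $y_c^*-z_c$. A listed base of $Z$ contains $z_c^*$ exactly when it contains $y_c^*$.

Apply Theorem 2.1. A base without holes gives the first outcome. Suppose a frame $J$ is returned. If $c\in T$ lay in a blossom, the Lagrangian of that blossom would be a minor at a base containing $O_b$, and so would contain $z_c^*$. But $\operatorname{ex}z_c^*=-y_c\notin P_J$, although the given base fits $J$. So the blossoms avoid $T$. After the new planes are dropped, the given base still fits. ∎

## 3. The algorithm

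First we put the problem in a convenient form. Assume the weights $w$ are integers, and discard dependent pairs. Let $2k+1$ be whichever of $n,n+1$ is odd. Adjoin $k+1$ *free* pairs of weight $0$. A base of the enlarged matroid is a set of $2k+1$ elements whose original elements are independent. This matroid is linear: over an infinite field, take the free elements to be generic vectors of dimension $2k+1$. Its oracle is immediate. From now on it is **M**, with element set $E$.

Fix an element $e_\ell$ in each pair $\ell$. We consider only sets $Y$ that meet every pair $\ell$ in $\emptyset$, $\{e_\ell\}$ or $\ell$. In the middle case $Y$ *breaks* $\ell$. A *witness* for $\ell$ is a base that breaks only $\ell$. One witness consists of $e_\ell$ and $k$ other pairs that are free.

Given costs $\kappa(\ell)$, let $\kappa(Y)$ be the total cost of the pairs contained in $Y$. Take the costs $2(W-w(\ell))$, where $W$ is the largest weight. Then the original pairs in a cheapest witness for a free pair form a matching of maximum weight. The algorithm keeps a cheapest witness $X^\ell$ for *every* pair while it builds these costs digit by digit.

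**Definition 3.1.** A *tree* consists of an even integer $h(\ell)$ for each pair, and a partition $\Pi_\tau$ of the pairs for each integer $\tau$. The partitions coarsen as $\tau$ increases. They consist of single pairs for all small $\tau$, and of one block for all large $\tau$.

A *node* $x$ of *level* $\tau$ is a block of $\Pi_\tau$, and $D_x$ is its set of elements. Its *children* are the blocks of $\Pi_{\tau-1}$ inside it. Let $\zeta(\ell,\ell')$ be the least level at which $\ell,\ell'$ share a block. The *value* of a base $Y$ is

$$\operatorname{val}(Y)=\kappa(Y)-\sum_{\ell\text{ broken}}h(\ell)+2\min_\mu\sum_{\{\ell,\ell'\}\in\mu}\zeta(\ell,\ell').$$

Here $\mu$ ranges over the ways to couple all but one of the broken pairs.

Any coupling made greedily from the bottom up attains the minimum. The algorithm keeps the value of every base nonnegative. A witness for $\ell$ then costs at least $h(\ell)$, and a witness of value $0$ is cheapest.

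**Definition 3.2.** Let $x$ be a node and $Y$ a base. The *local problem* $(x,Y)$ has the children $c$ of $x$ as atoms. The hole of $c$ is the set $X^\ell\cap D_c$, for a fixed pair $\ell$ in $c$. The fillings of $c$ are the sets on its list. A listed state passes the test if substituting it for $Y\cap D_x$ gives a base of **M** with the same value as $Y$.

The list of a node consisting of one pair $\ell$ is $\emptyset,\ell$. The list of any other node $x$ is the output of Lemma 2.2 for $(x,X^\ell)$, where $\ell$ is a pair in $x$.

To get an initial listed base for $(x,X^\ell)$, replace the parts of $X^\ell$ by listed ones, one child at a time, keeping a base of the same value. Section 4 shows that this is possible. It also shows that every local problem used is an instance of Section 2.

Two operations change the tree. Each receives a node of level $\tau$ and a frame $J$ on its children.

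*Divide$(x,J)$* replaces $x$ in $\Pi_\tau$ by one block for each blossom of $J$ and one block for all remaining children.

*Raise$(p,J)$* replaces $p$ in $\Pi_\tau$ by one block for each blossom, and *lifts* every child outside the blossoms. Lifting a child adds $2$ to the levels of all nodes in its subtree, and to $h(\ell)$ for its pairs. A lifted child thus has level $\tau+1$. If it is inner, it is merged with the parent of $p$. Otherwise its pairs are removed from that parent, and it becomes a child of the grandparent of $p$.

```
κ ← 0;  h ← 0;  ζ ← 0;  choose any witnesses X^ℓ
for each binary digit of the numbers W − w(ℓ), most significant first, do
    double κ, h and ζ
    for each pair ℓ0 with a 1 in this digit do Increment(ℓ0)

procedure Increment(ℓ0)
    κ(ℓ0) ← κ(ℓ0) + 2;  mark ℓ0 done and all other pairs not done
    while some pair is not done do
        p ← the lowest node containing ℓ0 and a pair that is not done
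        compute the lists of the proper descendants of p, bottom up
        T ← the children of p whose pairs are not done
        apply Corollary 2.1 to (p, X^ℓ0) and T
        if it returns a frame J then Raise(p, J)
        else
            Y ← the base of M found;  c ← its hole
            for each child x ≠ c of p do Clean(x)
            for each pair ℓ in c do
                X^ℓ ← (Y − D_c) ∪ (X^ℓ ∩ D_c);  mark ℓ done

procedure Clean(x)
    if x consists of one pair then return
    while some child of x is a hole of Y do
        a ← one such child;  b ← all the others, taken as one atom
        apply Theorem 2.1 to (x, Y)
        if it returns a base then substitute it into Y
        else Divide(x, J) for the frame J returned, and
             go to the next iteration of the loop in Increment
    for each child y of x do Clean(y)
```

*Fig. 3.1. The algorithm*

When Clean$(x)$ is called, $Y\cap D_x$ is on the list of $x$. It is therefore a listed state on the children, with an even number of holes. A filling of the compound atom $b$ fills exactly one of its members. Thus each successful application of Theorem 2.1 removes two holes.

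## 4. Correctness

The proof attaches to the tree a dual solution that the algorithm never sees.

Fix a representation of **M** over an infinite field $F$. Let $R=F[[t]]$ and $K=F((t))$. For $D\subseteq E$, give $K^D\oplus(K^D)^*$ the form $Q(x,\xi)=\xi(x)$. Identify $Y\subseteq D$ with the Lagrangian spanned by the vectors $e$ for $e\in Y$ and $e^*$ for $e\in D-Y$. Let $C\subseteq K^E$ be the space of linear dependencies of the representation, and let $Z$ be the sum of $C$ and its annihilator. A set is a base of **M** exactly when it is a base of $Z$.

An $R$-lattice $\Lambda$ has *level* $\tau$ if $t^{-\tau}Q$ is integral on $\Lambda$ and nondegenerate on $\Lambda/t\Lambda$. The *reduction* $\bar X$ of a Lagrangian $X$ is the image of $X\cap\Lambda$ in $\Lambda/t\Lambda$, and is again a Lagrangian.

Every lattice and Lagrangian below is the sum of its primal and dual parts. The family of such a Lagrangian is determined by the parity of the dimension of its primal part, so reduction preserves families. Suppose $\Lambda$ and $X$ respect an orthogonal sum and $\bar X\cap\bar Z'=0$. Then taking the minor of $Z'$ at $X$ commutes with reduction, because $Z'$ is the graph of an integral matrix and the minor is the graph of a principal submatrix.

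Let $\Lambda_0$ be the standard lattice. Define $\iota(X,\Lambda)$ as the relative length of $X\cap\Lambda_0$ over $X\cap\Lambda$; it grows as $\Lambda$ shrinks. If $X$ is a base of $Z'$ and both are defined over $F$, their *gap* in a lattice of level $\tau$ is

$$\iota(X,\Lambda)+\iota(Z',\Lambda)-\tau|D|=\operatorname{length}\ \Lambda/\bigl((X\cap\Lambda)+(Z'\cap\Lambda)\bigr)\ \ge 0. \tag{2}$$

It is zero exactly when $\bar X$ is a base of $\bar Z'$.

For a Lagrangian $N$ of $\Lambda/t\Lambda$, let $\Lambda(N)$ be its preimage in $\Lambda$. This lattice has level $\tau+1$, and

$$\iota(X,\Lambda(N))=\iota(X,\Lambda)+|D|-\dim(\bar X\cap N). \tag{3}$$

The *distance* between two lattices of the same level is the length of either one over their intersection. It bounds the difference between their values of $\iota$. The distance between $\Lambda(N)$ and $\Lambda(N')$ is $d(N,N')$.

**Definition 4.1.** A *dual* for the tree assigns to each node $x$ a Lagrangian $Z_x$ and a lattice $\Lambda_x$ on $D_x$. The primal part of $Z_x$ has odd dimension, and $\Lambda_x$ has the level of $x$. Write $N_x$ for the reduction of $Z_x$, and

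$$\Lambda_x^+=\Lambda_x(N_x)=t\Lambda_x+(Z_x\cap\Lambda_x).$$

We require $\Lambda_x=\bigoplus\Lambda_c^+$ over the children $c$ of $x$. For a pair $\ell=\{e,\bar e\}$ with $e=e_\ell$, at all sufficiently low levels $\tau$ we require $Z_x=\langle e^*,\bar e\rangle$ and

$$\Lambda_x=\langle t^{\alpha}e,\ t^{\tau-\alpha}e^*,\ t^{\beta}\bar e,\ t^{\tau-\beta}\bar e^*\rangle_R,\qquad \alpha=\tau-\frac{h(\ell)}2,\quad\beta=\frac{\kappa(\ell)+h(\ell)}2. \tag{4}$$

Let $\delta_x(Y)$ be the dimension in which the reduction of $Y\cap D_x$ meets $N_x$. It is even exactly when $|Y\cap D_x|$ is odd.

**Definition 4.2.** A base $Y$ of **M** is *$x$-tight* if both of the following hold:

- $\delta_y(Y)\le1$ for $y=x$ and for all descendants $y$ of $x$.
- The gap in $\Lambda_x^+$ between $Y\cap D_x$ and the minor of $Z$ at $Y$ on $D_x$ is zero.

It is *tight* if it is $x$-tight for all $x$. A node $x$ is *ready* if $X^\ell$ is $x$-tight for every pair $\ell$ in $x$.

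The first lemma shows that the algorithm can recognize tightness from values.

**Lemma 4.1.** *Let $Y$ be $x$-tight, and let $L$ be the reduction in $\Lambda_x$ of the minor of $Z$ at $Y$ on $D_x$. Let $Y'$ agree with $Y$ outside $D_x$.*

(i) *$L=N_x$ if $|Y\cap D_x|$ is odd, and $L$ is a neighbor of $N_x$ otherwise. The set $Y\cap D_x$ reduces to a base of $L$, and $Y$ is $y$-tight for every descendant $y$ of $x$.*

(ii) *If $Y'$ is a base, then $\operatorname{val}(Y')\ge\operatorname{val}(Y)$. Equality holds exactly when $Y'$ is $x$-tight.*

(iii) *Suppose $\delta_y(Y')\le1$ at all proper descendants $y$ of $x$. Then $Y'$ is an $x$-tight base exactly when $Y'\cap D_x$ reduces to a base of $L$.*

**Proof.** By (2) and (3), the gap in $\Lambda_x^+$ equals the gap in $\Lambda_x$ plus $d(L,N_x)-\delta_x(Y)$. This last term is even, and it is nonnegative because $\delta_x(Y)\le1$. So both it and the gap in $\Lambda_x$ vanish. Since minors commute with reduction, the gap vanishes at each child. This proves (i).

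The same computation proves (iii), because a base of $L$ meets $N_x$ in dimension at most $d(L,N_x)$.

For (ii), fix a level $\tau_0$ below $x$ at which (4) holds for all pairs. In (4), the values of $\iota$ on $\emptyset$, $\{e\}$ and $\ell$ are a constant plus $0$, $\tau_0-h(\ell)$ and $\kappa(\ell)$ respectively. Summing (3) over the subtree gives

$$\iota(Y'\cap D_x,\Lambda_x^+)\le \text{const}+\kappa(Y'\cap D_x)+\sum_{\ell\subseteq D_x\text{ broken}}(\tau_0-h(\ell))+o(Y').$$

Here $o(Y')$ counts the nodes $y$ of the subtree, of level at least $\tau_0$, with $|Y'\cap D_y|$ odd. Equality holds exactly when all $\delta_y(Y')\le1$.

The nodes counted are those on the paths of a bottom-up coupling. So for bases that agree outside $D_x$, the right side is $\operatorname{val}(Y')$ plus a constant. By (2), the left side is the gap of $Y'$ plus a constant. For $Y$ the inequality is an equality and the gap is zero. This proves (ii). ∎

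**Lemma 4.2.** *Suppose the children of $x$ are ready and $Y$ is $x$-tight. Then the reductions of their holes and lists form atoms, and the test of the local problem $(x,Y)$ is the test for bases of $L$.*

**Proof.** For a child $c$, take $H_c=\Lambda_c^+/t\Lambda_c^+$, and let $O_c$ be the image of $t\Lambda_c$. Thus $O_c\cong(\Lambda_c/t\Lambda_c)/N_c$. If $X$ reduces to $\bar X$ in $\Lambda_c$, its reduction in $\Lambda_c^+$ meets $O_c$ in

$$(\bar X+N_c)/N_c=(\bar X\cap N_c)^\perp/N_c .$$

So every set with $\delta_c=0$ reduces to $O_c$, and every set with $\delta_c=1$ reduces to a neighbor of $O_c$.

We claim that the sets on the list of $c$ have $\delta\le1$ throughout its subtree, and meet $N_c$ in lines that span $N_c$. At low levels this is clear from (4). Higher up it follows by induction from Lemma 2.2. Indeed $N_c$ is open, since the witnesses of a ready node have holes at all its children.

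These witnesses can be made listed, as Section 3 requires. Replacing a neighbor of a hole by the hole creates a line of intersection with $N_c$, and some filling excludes that line. At a node with one child, Lemma 2.2 returns the list of the child unchanged.

By the displayed formula, the claim gives the condition of Definition 2.1. Lemma 4.1(ii) and (iii) identify the test. ∎

The next lemma shows that a local change of the dual needs no repair higher in the tree.

**Lemma 4.3.** *Replace $\Lambda_x^+$ by a lattice of the same level at distance at most $d$. Recompute the lattices of the proper ancestors of $x$, keeping their Lagrangians. Let $y$ be such an ancestor, and let $Y$ be $y$-tight before the change. Suppose $\iota(Y\cap D_x,\Lambda_x^+)$ drops by at least $d$. Then it drops by exactly $d$, the numbers $\delta(Y)$ from the parent of $x$ up to $y$ are unchanged, and the gap at $y$ is still zero.*

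**Proof.** The map $\Lambda\mapsto t\Lambda+(Z'\cap\Lambda)$ is monotone on all lattices, and the length of $\Lambda$ over its image is constant. Applying it to $\Lambda$, $\Lambda'$ and $\Lambda\cap\Lambda'$ shows that it does not increase distance. So $\Lambda_y^+$ moves by at most $d$, and $\iota$ of the minor of $Z$ rises by at most $d$.

Each $\delta(Y)$ on the way to $y$ was the least possible for its parity, so none decreases. By (3), $\iota(Y\cap D_y,\Lambda_y^+)$ drops by at least $d$. The gap was zero and cannot become negative. Hence all these inequalities are equalities. ∎

**Lemma 4.4.** *At each test of the loop in Increment there is a dual with the following properties.*

(a) *The witness of every done pair is tight and has value $0$.*

(b) *Every node that does not contain $\ell_0$ is ready.*

(c) *If some pair is not done, the done pairs are the union of some children of $p$.*

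*Between calls to Increment, all witnesses are tight and have value $0$.*

**Proof.** These properties make all proper descendants of $p$ ready, so Lemma 4.2 applies to the local problems used. We check each step of the algorithm.

*Initialization.* Use (4) below level $0$, and $Z_x=Z$ from level $0$ on. The lattice at level $0$ is $\Lambda_0$, so every witness is tight.

*Doubling.* Substitute $t^2$ for $t$. A node of level $\tau$ becomes two nodes, of levels $2\tau$ and $2\tau+1$, and both receive its Lagrangian. The two steps send $\Lambda$ to $t^2\Lambda+(Z_x\cap\Lambda)$, as required. All values of $\iota$ double. By (3), the two new values of $\delta$ sum to twice the old one. They also have its parity, so tightness is preserved.

*Changing the cost of $\ell_0$.* In (4), $\beta$ increases by one. The lattice moves by distance $1$, and $\iota(\{e_{\ell_0}\})$ drops by $1$. By Lemma 4.3, $X^{\ell_0}$ stays tight. Its value is unchanged, and so are the nodes that avoid $\ell_0$.

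*A successful iteration.* Throughout the iteration $Y$ has value $0$, so it is tight by Lemma 4.1(ii). After cleaning it breaks no pair outside $c$. For each $\ell$ in $c$, the set $X^\ell\cap D_c$ reduces to $O_c$, because $c$ is ready. By Lemma 4.1, the new witnesses are tight bases of value $0$.

*Divide$(x,J)$.* The frame $J$ has deficiency $1$ in a neighbor of $N_x$, and so at least $0$ in $N_x$. Every child is the only hole of some witness, and that witness reduces to a base of $N_x$. By Lemma 2.1(i), $J$ has no inner atom, and a witness with its hole outside $J$ fits $J$.

Adjoin $N_x^J$ as a last blossom. This gives a frame of $q$ blossoms that covers all children and has deficiency $1$. So its space $P$ satisfies $d(N_x,P)=q-1$. Give each new node the minor of $Z_x$ at a witness with its hole there. By Lemma 2.1(ii), this reduces to the Lagrangian of the corresponding blossom. The same is true of the minor of $Z$ at any such witness, so the new nodes are ready.

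The effect on the parent is to replace $\Lambda_x(N_x)$ by $\Lambda_x(P)$. Consider any witness that was $y$-tight for a proper ancestor $y$. If it breaks a pair in $x$, it had $\delta_x=0$ and is even on $q-1$ new nodes. Otherwise it had $\delta_x=1$ and is even on all $q$. In both cases $\iota$ drops by at least $q-1$. Lemma 4.3 forces equality, so $\delta\le1$ at the new nodes and the witness stays $y$-tight.

*Raise$(p,J)$.* The witness $X$ of a done pair reduces to a base of $N_p$ with one hole. Since $J$ has deficiency $1$, that hole lies in a blossom and $X$ fits $J$. So the blossoms contain exactly the done children, and no done pair is lifted.

Give the blossom nodes Lagrangians as in Divide. Multiply the lattices in lifted subtrees by $t$. This agrees with (4) and preserves readiness there. Let $B$ be the set of children outside $J$, let $D_B$ be their set of elements, and put $\Lambda_B=\bigoplus_{c\in B}\Lambda_c^+$, taken before lifting. We reach the new dual by two replacements.

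First replace $N_p$ by $P_J\oplus N_p^J$. Because $X$ fits $J$, the distance between these two Lagrangians is

$$\dim P_J/(P_J\cap N_p)=\dim\bigl(\bar X\cap(P_J\oplus N_p^J)\bigr).$$

By (3), Lemma 4.3 applies to $X$. On a blossom, the resulting lattice is the one required. On an inner child $c$ it is the preimage of $O_c$, namely $t\Lambda_c$. This is the lattice required when the lifted child is merged with the parent $p'$ of $p$. On $D_B$ it is $\Lambda_B(N_p^J)$, in which $X\cap D_B$ reduces to the image $O'$ of $t\Lambda_B$.

Lemma 4.3 shows that $\delta_{p'}(X)$ is still $0$. So the current $N_{p'}$ has a minor $N'=N_{p'}/O'$. It is the reduction of $Z_{p'}/(X^{\ell_0}\cap D_B)$, which we take as the new Lagrangian of $p'$.

Second, replace $N_{p'}$ by $N'\oplus O'$. Their distance is $|D_B|$, and $\bar X$ meets $N'\oplus O'$ in dimension $|D_B|$. So Lemma 4.3 applies again. The resulting lattice on $D_B$ is $t\Lambda_B$, as required at the grandparent.

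In the new dual $X$ has $\delta\le1$ everywhere, and gap zero at all high nodes. By Lemma 4.1(i) it is tight.

In every case (c) follows directly from the change made to the tree or to the set of done pairs. ∎

**Corollary 4.1.** *At each test of the loop in Increment, every base has nonnegative value. If the algorithm halts, every $X^\ell$ is a cheapest witness.*

**Proof.** Apply Lemma 4.1(ii) to a tight witness of value $0$ and a node containing all pairs. ∎

## 5. Efficiency

The enlarged matroid has $O(m)$ pairs.

**Lemma 5.1.** *A call to Increment executes $O(m^3)$ iterations.*

**Proof.** There are $O(m)$ successful iterations, since each marks a new pair done.

The witness for $\ell$ held at the start of the call has new cost at most the initial $h(\ell)$ plus $2$. By Corollary 4.1, $h(\ell)$ never exceeds this cost. So each pair is lifted at most once. Every Raise lifts the nonempty set $T$, and hence there are $O(m)$ calls to Raise.

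Between two calls to Raise, $\kappa$ and $h$ are fixed and $\zeta$ does not decrease. Consider Divide$(x,J)$. The current base $Y$ has value $0$. It is odd on the child $a$, which lies in a blossom, and on a child outside $J$. So some optimal coupling for $Y$ couples a pair $\ell$ of the first child with a pair $\ell'$ of the second. The operation increases $\zeta(\ell,\ell')$ by one. Charge it to $\{\ell,\ell'\}$.

Suppose the same couple were charged again before the next Raise. The base responsible for the second charge has value $0$ at that time. It therefore had value at most $-2$ just before the first charge, contrary to Corollary 4.1. So there are $O(m^2)$ calls to Divide in each of the $O(m)$ intervals. ∎

The tree is stored as the numbers $h$ and $\zeta$. They are doubled once per digit and change by at most $2$ per iteration, so their lengths stay polynomial.

A node with one child has the list of that child, and Clean does nothing there except descend. Chains of such nodes are skipped, leaving $O(m)$ nodes. By Lemma 2.2, the list of a node with $j$ pairs has at most $3j-1$ members. Each local problem has dimension $O(m)$, and each test takes one oracle call and one evaluation of the value. By Section 2, an iteration makes polynomially many tests.

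There are $O(m)$ increments per digit. To bound the number of digits we use a theorem of Frank and Tardos [5]. Given $w\in\mathbf Q^j$, it computes in polynomial time an integer vector $\tilde w$, with entries of $O(j^3)$ digits, such that $\tilde w\cdot b$ and $w\cdot b$ have the same sign for all $b\in\{0,\pm1\}^j$. Replacing $w$ by $\tilde w$ does not change the optimal matchings. With Corollary 4.1 this gives the main result.

**Theorem 5.1.** *Let a matroid on $m$ elements be given by an independence oracle, together with a partition into pairs and a rational weight for each pair. If the matroid is representable over some field, a matching of maximum weight can be found deterministically with $m^{O(1)}$ oracle calls, in time polynomial in $m$ and the length of the weights. Neither the field nor a representation need be known.* ∎

Adding a large constant to all weights gives the heaviest matching among those of maximum cardinality. Negating the weights first gives the lightest.

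The generic rigidity matroid of the plane is linear and has a deterministic polynomial independence test [13]. So does a union of graphic matroids, by the matroid partition algorithm [4] and the representability of unions over large fields [18].

**Corollary 5.1.** *The weighted parity problem can be solved in deterministic polynomial time for the two-dimensional generic rigidity matroid of a given graph, and for the union of the graphic matroids of given graphs.* ∎
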